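\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\title{Active-Trace Error Bounds for Conforming Finite Elements\\ in Bingham Pipe Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider continuous piecewise linear finite elements for Bingham flow in a pipe with convex cross-section $\Omega\subset\R^2$. The velocity $u$ minimizes
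\[
J(v)=\int_\Omega\Bigl(\tfrac12|\nabla v|^2+g|\nabla v|-fv\Bigr),\qquad v\in H_0^1(\Omega).
\]
The general $H^1$ error bound for this method, which goes back to Glowinski (1976), is $O(h^{1/2})$. His better rate $h\sqrt{\log(1/h)}$ relies on the explicit solution for a circular pipe. We prove that
\[
\tfrac12\norm{\nabla(u-u_h)}^2\le J(u_h)-J(u)\le C\,\TV(f)^2\,h^2\log(1/h)
\]
for every convex cross-section, every load $f$ of bounded variation and every yield stress $g$. Nothing is assumed about the free boundary or the stress. The logarithm cannot be removed from the energy error, even for a constant load. For loads that are only square integrable, we show that the exact worst-case $H^1$ rate is $h^{2/3}$; in particular, the method is not quasi-optimal. The proofs adapt the active trace of Xin and Zhang: the Moreau curvature of the Euclidean norm, averaged along the gradient of the solution, is bounded independently of the smoothing parameter.
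\end{abstract}

\tableofcontents

\section{Introduction}

The steady flow of a Bingham fluid along a pipe with cross-section $\Omega$ is described by the minimizer $u$ of
\begin{equation}\label{eq:J}
J(v)=\frac12\int_\Omega|\nabla v|^2+g\int_\Omega|\nabla v|-\int_\Omega fv,\qquad v\in H_0^1(\Omega).
\end{equation}
Here $g$ is the yield stress, $f$ is the load, and the viscosity is normalized to one. The material moves rigidly on the unknown \emph{plug} $\{\nabla u=0\}$. This is Mosolov's problem \cite{MM}, a standard model of a variational inequality of the second kind \cite{DL,G84}.

The simplest discretization minimizes $J$ over continuous piecewise linear functions on a mesh of size $h$. On a convex domain $u\in H^2(\Omega)$ \cite{Brezis}, so the best approximation error in $H^1$ is $O(h)$. The general bound for the discrete minimizer $u_h$ is nevertheless only $O(h^{1/2})$. Glowinski obtained $O(h\sqrt{\log(1/h)})$ for a disc with constant load, where $u$ is known in closed form \cite{G76,G84}. Whether such a rate holds without prior knowledge of the solution has, to our knowledge, remained open, even for a constant load in a square duct.

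The loss can be read as a worst-case curvature charge. Replacing $|p|$ by its Moreau envelope $\psi_\lambda(p)$ changes the energy by $O(\lambda)$. The Hessian $H_\lambda$ of $\psi_\lambda$ is bounded by $1/\lambda$, so interpolation costs $O(h^2/\lambda)$. The best choice $\lambda=h$ gives an energy error $O(h)$, which is the classical estimate.

Xin and Zhang \cite{XZ} met the same balance in the analysis of a Langevin sampler. They observed that curvature of size $1/\lambda$ lives in a thin tube. If the tube has mass $O(\lambda)$, then the averaged curvature, which they call the \emph{active trace}, stays bounded as $\lambda\downarrow0$. We use this idea with the measure $|\nabla^2u|^2\,dx$, which drives the interpolation error, in place of the law of the sampler. The corresponding quantity is
\[
B_\lambda(u)=\int_\Omega\tr\bigl(\nabla^2u\;H_\lambda(\nabla u)\;\nabla^2u\bigr).
\]
The equation itself bounds this trace, and the result is the tube estimate
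\begin{equation}\label{eq:intro-tube}
\int_{\{|\nabla u|\le\lambda\}}|\nabla^2u|^2\le\lambda\,\TV(f)\qquad\text{for every }\lambda>0.
\end{equation}
The set $\{|\nabla u|\le\lambda\}$ contains the plug, so its area is not small. Its weighted mass is small, and this replaces all geometric information about the free boundary.

We prove four results.
\begin{enumerate}
\item For loads of bounded variation, the energy error is $O(h^2\log(1/h))$ and the $H^1$ error is $O(h\sqrt{\log(1/h)})$; see Theorem~\ref{thm:main}(a).
\item For all $L^2$ loads, the $H^1$ error is $O(h^{2/3})$; see Theorem~\ref{thm:main}(b).
\item The rate $h\sqrt{\log(1/h)}$ extends to the time-dependent flow started from rest; see Theorem~\ref{thm:time}.
\item The energy rate $h^2\log(1/h)$ and the $H^1$ rate $h^{2/3}$ are both optimal; see Propositions~\ref{prop:log} and~\ref{prop:rough}.
\end{enumerate}
We do not decide whether the factor $\sqrt{\log(1/h)}$ is necessary in the $H^1$ norm. Nonconvex cross-sections and the vector-valued Stokes--Bingham system are not treated.

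Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:setup} introduce the tools and the discrete problem. Section~\ref{sec:main} proves the upper bounds, Section~\ref{sec:time} treats the evolution problem, and Section~\ref{sec:examples} gives the lower bounds. An approximation argument is left to the appendix.

\section{Related Work}\label{sec:related}

\subsection{The conforming method}

The two classical estimates are presented in \cite[Ch.~II, \S6]{G84}; see also the survey \cite{DGG}. The general one uses only that the norm is Lipschitz. The radial one expands $|\nabla v|$ to second order outside the plug, which produces the weight $1/|\nabla u|$. That weight can be integrated because the plug is a disc and $|\nabla u|$ grows linearly away from it. We keep Glowinski's second-order viewpoint and control the weight by \eqref{eq:intro-tube}. The $H^1$ rates on a general convex cross-section compare as follows.
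\[
\begin{array}{l|c|c|l}
\text{load}&\text{classical}&\text{this paper}&\text{lower bound}\\ \hline
\text{constant or BV}&h^{1/2}&h\sqrt{\log(1/h)}&\text{matching, for the energy}\\
L^2&h^{1/2}&h^{2/3}&\text{matching}
\end{array}
\]

\subsection{Nonconforming and mixed methods}

First-order estimates are available for other discretizations. Falk and Mercier \cite{FM} obtained one for a different piecewise linear approximation under smoothness assumptions. Carstensen, Reddy and Schedensack \cite{CRS} bounded the error of the Crouzeix--Raviart method by the best approximation error of the stress, and noted that no such guarantee is known for the conforming method. Proposition~\ref{prop:rough} shows that it fails. Gustafsson and Lederer \cite{GL} analyze stable mixed methods. To turn these estimates into rates one needs regularity of the stress or of the Lagrange multiplier. Our hypotheses concern only the data and the mesh.

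\subsection{Weighted second derivatives and quasi-norms}

For the $p$-Laplacian with $p>1$, optimal error bounds follow from the quasi-norms of Barrett and Liu \cite{BL} and the finiteness of $\int|\nabla u|^{p-2}|\nabla^2u|^2$; see \cite{EL,DR}. Proposition~\ref{prop:compare} is an estimate of this type at the endpoint $p=1$. There the integral diverges, already for the circular pipe, and one has to control the rate of divergence. Testing a differentiated equation with truncated gradients is a known route to weighted Hessian bounds \cite{DS}. The use of convexity to discard boundary terms follows \cite{Brezis,Grisvard,CM}. The resolvent in Section~\ref{sec:rough}, and the fact that it decreases total variation on convex domains, come from Brezis \cite{Brezis}.

\subsection{Active traces and mesh orientation}

From \cite{XZ} we take the averaging of Moreau curvature, the cancellation between curvature height and tube mass, and the passage from small-ball bounds to an inverse-radius bound used there for the group lasso. Their tube estimates come from probability densities on slices. No such density exists here, and the implication runs the other way: we bound the trace first and deduce the tube estimate.

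Our lower bounds use level lines that are transversal to all mesh edges. A related orientation effect was quantified by Caillaud and Chambolle \cite{CC} for finite differences in total variation denoising.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\norm{\cdot}$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $|\cdot|$ for the Euclidean norm, the Frobenius norm, or area. For $z\in L^2(\Omega)$, let $\TV(z)$ be the total variation in $\R^2$ of its extension by zero. A constant $f$ has $\TV(f)=|f|\cdot\operatorname{length}(\partial\Omega)$. The planar Sobolev inequality, whose sharp constant is $1/(2\sqrt\pi)$, gives
\begin{equation}\label{eq:sobolev}
\norm z\le\tfrac13\TV(z).
\end{equation}
Constants $C,c>0$ depend only on $\Omega$ and on the mesh parameter $\gamma$ of Assumption~\ref{ass:mesh}.

\subsection{Moreau curvature of the Euclidean norm}

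For $\lambda>0$, put $\psi_\lambda(p)=\min_q\{|q|+|p-q|^2/(2\lambda)\}$. This function is convex and nonnegative, it vanishes at $0$, and
\[
\nabla\psi_\lambda(p)=\frac{p}{\max\{|p|,\lambda\}}.
\]
We use the following representative of its Hessian:
\[
H_\lambda(p)=\frac1\lambda I\quad\text{if }|p|\le\lambda,\qquad
H_\lambda(p)=\frac1{|p|}\Bigl(I-\frac{pp^\top}{|p|^2}\Bigr)\quad\text{if }|p|>\lambda.
\]
Thus $0\preceq\lambda H_\lambda\preceq I$.

\begin{definition}[Active trace, tube mass and inverse-radius integral]
For $w\in H^2(\Omega)$ and $\lambda,\delta>0$, set
\[
B_\lambda(w)=\int_\Omega\tr\bigl(\nabla^2w\,H_\lambda(\nabla w)\,\nabla^2w\bigr),
\]
\[
N_w(\lambda)=\int_{\{|\nabla w|\le\lambda\}}|\nabla^2w|^2,\qquad
R_\delta(w)=\int_\Omega\frac{|\nabla^2w|^2}{|\nabla w|+\delta}.
\]
\end{definition}

Fubini's theorem and an integration by parts give, for $a>0$,
\begin{equation}\label{eq:layer}
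R_\delta(w)=\int_0^\infty\frac{N_w(\lambda)}{(\lambda+\delta)^2}\,d\lambda,
\qquad
\int_0^\infty\frac{\min\{\lambda,a\}}{(\lambda+\delta)^2}\,d\lambda=\log\Bigl(1+\frac a\delta\Bigr).
\end{equation}

\subsection{A divergence inequality on convex domains}

The next lemma is a bilinear form of a classical identity \cite[\S3.1]{Grisvard}.

\begin{lemma}[Normal vector fields]\label{lem:div}
Let $O\subset\R^2$ be a smooth bounded convex domain with outer normal $\nu$. Let $X$ be a Lipschitz vector field and $Y$ a $C^2$ vector field on $\overline O$. Suppose that $X=\beta\nu$ and $Y=\alpha\nu$ on $\partial O$, with $\alpha\beta\ge0$. Then
\[
\int_O\tr(DX\,DY)\le\int_O\dv X\,\dv Y.
\]
\end{lemma}

\begin{proof}
The Lipschitz field $Z=X\dv Y-(DY)X$ satisfies $\dv Z=\dv X\dv Y-\tr(DX\,DY)$ a.e. Let $t$ be a unit tangent of $\partial O$ and $\kappa=t\cdot\partial_t\nu\ge0$ its curvature. On the boundary,
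\[
Z\cdot\nu=\beta\,(\dv Y-\nu\cdot\partial_\nu Y)=\beta\,t\cdot\partial_t(\alpha\nu)=\alpha\beta\kappa\ge0.
\]
The divergence theorem finishes the proof.
\end{proof}

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

\begin{assumption}[Data]\label{ass:data}
The domain $\Omega\subset\R^2$ is bounded, open and convex, $g>0$, and $f\in L^2(\Omega)$.
\end{assumption}

\begin{assumption}[Mesh]\label{ass:mesh}
Let $0<h\le1/2$ and $\gamma>0$. The mesh $\mathcal T_h$ is a conforming triangulation of a polygon $\Omega_h\subset\Omega$, and its boundary vertices lie on $\partial\Omega$. Every triangle has diameter at most $h$ and angles at least $\gamma$. Every point of $\Omega\setminus\Omega_h$ is within distance $h^2/\gamma$ of $\partial\Omega$.
\end{assumption}

This covers convex polygons with $\Omega_h=\Omega$ and the usual inscribed meshes of convex domains with piecewise $C^2$ boundary. Quasi-uniformity is not required.

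Let $V_h\subset H_0^1(\Omega)$ consist of the continuous piecewise affine functions that vanish on $\partial\Omega_h$, extended by zero. Let $u$ and $u_h$ minimize \eqref{eq:J} over $H_0^1(\Omega)$ and $V_h$, respectively.

We use the standard multiplier characterization \cite[Ch.~II, \S6]{G84}. A function $u\in H_0^1(\Omega)$ is the minimizer if and only if there is a measurable field $\sigma$ with
\begin{equation}\label{eq:EL}
|\sigma|\le1,\qquad \sigma\cdot\nabla u=|\nabla u|\quad\text{a.e.},\qquad-\dv(\nabla u+g\sigma)=f\quad\text{weakly}.
\end{equation}
Put $D_\sigma(p)=|p|-\sigma\cdot p\ge0$. Testing \eqref{eq:EL} with $v-u$ gives
\begin{equation}\label{eq:energy}
J(v)-J(u)=\frac12\norm{\nabla(v-u)}^2+g\int_\Omega D_\sigma(\nabla v),\qquad v\in H_0^1(\Omega).
\end{equation}

For $w\in H^2(\Omega)\cap H_0^1(\Omega)$, the nodal interpolant $I_hw$ belongs to $V_h$.

\begin{lemma}[Interpolation]\label{lem:interp}
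For such $w$ and every $T\in\mathcal T_h$,
\begin{equation}\label{eq:local}
\norm{\nabla(w-I_hw)}_{L^2(T)}\le C\norm{\nabla^2w}_{L^1(T)}.
\end{equation}
Moreover,
\begin{equation}\label{eq:global}
\norm{w-I_hw}+h\norm{\nabla(w-I_hw)}\le Ch^2\norm{\nabla^2w}.
\end{equation}
\end{lemma}

\begin{proof}
On a reference triangle, $W^{2,1}$ embeds into both $C^0$ and $H^1$. The Bramble--Hilbert lemma \cite[Ch.~4]{BS} therefore gives \eqref{eq:local} there. Both sides are invariant under dilations of the plane, and the angle condition controls the remaining affine distortion.

On $\Omega_h$, \eqref{eq:global} is the usual interpolation estimate. On $\Omega\setminus\Omega_h$ we have $I_hw=0$. There we use Hardy's inequality $\norm{w/\dist(\cdot,\partial\Omega)}\le C\norm{\nabla w}$ and the boundary-strip inequality for Lipschitz domains,
\[
\int_{\{\dist(\cdot,\partial\Omega)\le s\}}|z|^2\le Cs\norm z_{H^1(\Omega)}^2,
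\]
with $z=\nabla w$ and $s=h^2/\gamma$. Finally, $\norm{\nabla w}\le C\norm{\nabla^2w}$ follows from $\norm{\nabla w}^2=-(w,\Delta w)$ and Poincar\'e's inequality.
\end{proof}

\section{Main Result: Active Trace and Discretization Error}\label{sec:main}

\begin{theorem}[Error bounds for the conforming method]\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:mesh}, there is $C=C(\Omega,\gamma)$ such that the following hold for every $g>0$.
\begin{enumerate}
\item[(a)] If $\TV(f)<\infty$, then
\[
\tfrac12\norm{\nabla(u-u_h)}^2\le J(u_h)-J(u)\le C\,\TV(f)^2\,h^2\log(1/h).
\]
\item[(b)] For every $f\in L^2(\Omega)$,
\[
\tfrac12\norm{\nabla(u-u_h)}^2\le J(u_h)-J(u)\le C\norm f^2h^{4/3}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Since these are energy bounds, they hold for every conforming space containing $V_h$. They also cover Huber regularization. Indeed, $0\le|p|-\psi_\lambda(p)\le\lambda/2$, so replacing the norm by $\psi_\lambda$ in the discrete problem adds at most $g\lambda|\Omega|/2$ to the right-hand sides.
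\end{remark}

The proof has three ingredients, which are combined in Section~\ref{sec:proof}.

\subsection{Reduction to the inverse-radius integral}

The multiplier $\sigma$ is only known to be measurable. The following pointwise inequality lets us avoid differentiating it.

\begin{lemma}[Transfer inequality]\label{lem:transfer}
If $|\sigma|\le1$ and $p,q\in\R^2$, then
\[
D_\sigma(q)\le4D_\sigma(p)+8\min\Bigl\{|q-p|,\frac{|q-p|^2}{|q|}\Bigr\},
\]
where the second entry of the minimum is $+\infty$ when $q=0$.
\end{lemma}

\begin{proof}
We may assume $q\ne0$. Put $e=|q-p|$. If $e\ge|q|/2$, then $D_\sigma(q)\le2|q|\le8\min\{e,e^2/|q|\}$.

Suppose $e<|q|/2$. Then $|q|\le2|p|$, and the unit vectors $n_p=p/|p|$ and $n_q=q/|q|$ satisfy $|n_p-n_q|\le2e/|q|$. For a unit vector $n$ we have $2(1-\sigma\cdot n)=|n-\sigma|^2+1-|\sigma|^2$. Hence
\[
1-\sigma\cdot n_q\le2(1-\sigma\cdot n_p)+|n_p-n_q|^2.
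\]
Multiplying by $|q|$ gives $D_\sigma(q)\le4D_\sigma(p)+4e^2/|q|$. In this case $e^2/|q|\le e$, so the claim follows.
\end{proof}

\begin{proposition}[Comparison with an interpolant]\label{prop:compare}
For every $w\in H^2(\Omega)\cap H_0^1(\Omega)$ and $\delta>0$,
\[
J(I_hw)-J(u)\le4\bigl(J(w)-J(u)\bigr)+Ch^2\norm{\nabla^2w}^2+Cg\bigl(\delta+h^2R_\delta(w)\bigr).
\]
\end{proposition}

\begin{proof}
Fix $T\in\mathcal T_h$, and let $q$ be the constant value of $\nabla I_hw$ on $T$. Define
\[
E^2=\frac1{|T|}\int_T|\nabla w-q|^2,\qquad
R_T=\int_T\frac{|\nabla^2w|^2}{|\nabla w|+\delta},
\]
\[
M_T=\frac1{|T|}\int_T\min\Bigl\{|\nabla w-q|,\frac{|\nabla w-q|^2}{|q|}\Bigr\}.
\]
Then $M_T\le\min\{E,E^2/|q|\}$. By \eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
E^2\le\frac C{|T|}\Bigl(\int_T|\nabla^2w|\Bigr)^2
\le\frac{CR_T}{|T|}\int_T(|\nabla w|+\delta)
\le CR_T\,(|q|+E+\delta).
\]
If $E\le\delta$, then $M_T\le\delta$. Otherwise $|q|+E+\delta\le3\max\{E,|q|\}$, and so
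\[
M_T\le\frac{E^2}{\max\{E,|q|\}}\le CR_T.
\]
In both cases $|T|M_T\le\delta|T|+Ch^2R_T$.

Apply Lemma~\ref{lem:transfer} with $p=\nabla w(x)$ and sum over the triangles. Outside $\Omega_h$ we have $D_\sigma(\nabla I_hw)=D_\sigma(0)=0$. Therefore
\[
\int_\Omega D_\sigma(\nabla I_hw)\le4\int_\Omega D_\sigma(\nabla w)+C\bigl(\delta+h^2R_\delta(w)\bigr).
\]
By \eqref{eq:global}, also $\frac12\norm{\nabla(I_hw-u)}^2\le\norm{\nabla(w-u)}^2+Ch^2\norm{\nabla^2w}^2$. Now use \eqref{eq:energy} for $v=I_hw$ and for $v=w$.
\end{proof}

The global bound $R_\delta(u)\le\norm{\nabla^2u}^2/\delta$, with $w=u$ and $\delta=h$, recovers the classical energy error $O(h)$. To improve it we need the tube mass.

\subsection{Bounding the active trace}

We first treat a smooth problem. The test function is the divergence of the Moreau gradient $\nabla\psi_\lambda(\nabla v)$. The parameter $\lambda$ appears only in the test function, so one solution is controlled at all scales.

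\begin{lemma}[Active trace of a smooth solution]\label{lem:trace}
Let $O\subset\R^2$ be a smooth bounded convex domain. Let $A:\R^2\to\R^2$ be smooth, with $A(p)$ a nonnegative multiple of $p$, and with $DA$ symmetric and $DA\succeq I$. Suppose that $v\in C^3(\overline O)$ vanishes on $\partial O$ and that $-\dv A(\nabla v)=\varphi\in C_c^\infty(O)$. Then, with all integrals and norms taken over $O$, we have $\norm{\nabla^2v}\le\sqrt2\norm\varphi$, and for every $\lambda>0$,
\begin{equation}\label{eq:trace}
\lambda\int_O\bigl|D[\nabla\psi_\lambda(\nabla v)]\bigr|^2\le B_\lambda(v)\le\int_O\nabla\varphi\cdot\nabla\psi_\lambda(\nabla v).
\end{equation}
\end{lemma}

\begin{proof}
Write $S=\nabla^2v$, $H=H_\lambda(\nabla v)$ and $M=DA(\nabla v)$. Set
\[
X=\nabla\psi_\lambda(\nabla v),\qquad Y=A(\nabla v).
\]
Then $DY=MS$. The field $X$ is Lipschitz and $DX=HS$ a.e. On the open set $\{|\nabla v|>\lambda\}$ this is the chain rule. On its complement $X=\nabla v/\lambda$, and Lipschitz functions have the same derivative a.e.\ on the set where they agree.

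On $\partial O$ the gradient $\nabla v$ is normal, and $X,Y$ are nonnegative multiples of it. So Lemma~\ref{lem:div} applies. Since $SHS\succeq0$ and $M\succeq I$,
\[
\tr(DX\,DY)=\tr(SHS\,M)\ge\tr(SHS).
\]
It follows that
\[
B_\lambda(v)\le\int_O\dv X\dv Y=-\int_O\varphi\dv X=\int_O\nabla\varphi\cdot X.
\]
The first inequality in \eqref{eq:trace} holds because $\lambda H^2\preceq H$, which gives $\lambda|HS|^2\le\tr(SHS)$.

The same argument with $X=\nabla v$ gives $\norm S^2\le-\int_O\varphi\,\Delta v\le\sqrt2\norm\varphi\norm S$.
\end{proof}

These bounds do not involve an upper bound for $DA$ or the curvature of $\partial O$. They therefore pass to the nonsmooth problem.

\begin{proposition}[Tube estimate]\label{prop:tube}
Let $\Omega$ be bounded, open and convex, and let $g\ge0$. Suppose that $f=f_0+f_1$, where $f_0\in L^2(\Omega)$, $\TV(f_0)\le\infty$, and $f_1\in H_0^1(\Omega)$. Then the minimizer $u$ of \eqref{eq:J} lies in $H^2(\Omega)$, it satisfies $\norm{\nabla^2u}\le\sqrt2\norm f$, and
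\begin{equation}\label{eq:tube}
N_u(\lambda)\le\lambda\Bigl(\TV(f_0)+\int_\Omega\nabla f_1\cdot\nabla\psi_\lambda(\nabla u)\Bigr)\qquad\text{for all }\lambda>0.
\end{equation}
\end{proposition}

The limit passage is carried out in Appendix~\ref{app:limit}. The $H^2$ regularity is due to Brezis \cite{Brezis}. Taking $f_1=0$ gives \eqref{eq:intro-tube}. The signed term with $f_1$ is needed for rough loads and for the evolution problem.

\subsection{A comparison function for rough loads}\label{sec:rough}

When $f$ is only square integrable, we interpolate a smoothed version of $u$.

\begin{lemma}[Resolvent smoothing]\label{lem:resolvent}
Let $F=\norm f$ and $\rho>0$. Let $w\in H_0^1(\Omega)$ solve $w-\rho^2\Delta w=u$. Then $w\in H^2(\Omega)$ and, for every $\delta>0$,
\[
J(w)-J(u)\le2\rho^2F^2,\qquad\norm{\nabla^2w}^2\le8F^2,\qquad
R_\delta(w)\le\frac{2F^2}g\log\Bigl(1+\frac{4g}\delta\Bigr)+\frac{CF}\rho.
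\]
\end{lemma}

\begin{proof}
Put $f_1=(u-w)/\rho^2\in H_0^1(\Omega)$, so that $-\Delta w=f_1$. Then
\[
\rho^2\norm{f_1}^2=(\nabla w,\nabla(u-w))\le(\nabla u,\nabla(u-w))=\rho^2(-\Delta u,f_1).
\]
The first equality shows that $\norm{\nabla w}\le\norm{\nabla u}$. The whole chain and Proposition~\ref{prop:tube} give $\norm{f_1}\le\norm{\Delta u}\le2F$. With $\Gamma=\int_\Omega(|\nabla u|-|\nabla w|)$, we obtain
\begin{equation}\label{eq:gap}
0\le J(w)-J(u)\le(f,u-w)-g\Gamma\le2\rho^2F^2-g\Gamma.
\end{equation}

The function $w$ solves the problem with yield stress zero and load $f_1$. Proposition~\ref{prop:tube} gives $\norm{\nabla^2w}^2\le8F^2$. Since $|\nabla\psi_\lambda|\le1$ and $p\cdot\nabla\psi_\lambda(p)\ge|p|-\lambda$, it also gives
\[
0\le N_w(\lambda)\le\frac\lambda{\rho^2}\int_\Omega(\nabla u-\nabla w)\cdot\nabla\psi_\lambda(\nabla w)
\le\frac\lambda{\rho^2}\bigl(\Gamma+\lambda|\Omega|\bigr).
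\]
Letting $\lambda\downarrow0$ shows that $\Gamma\ge0$. Hence \eqref{eq:gap} yields both the first claim and $\Gamma\le2\rho^2F^2/g$. Combining the last display with $N_w\le8F^2$, we find
\[
N_w(\lambda)\le\frac{2F^2}g\min\{\lambda,4g\}+\min\Bigl\{8F^2,\frac{|\Omega|\lambda^2}{\rho^2}\Bigr\}.
\]
Insert this into \eqref{eq:layer}. The first term gives the logarithm. The second contributes at most
\[
\int_0^\infty\min\Bigl\{\frac{8F^2}{\lambda^2},\frac{|\Omega|}{\rho^2}\Bigr\}\,d\lambda=\frac{2F\sqrt{8|\Omega|}}\rho.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The left inequalities follow from \eqref{eq:energy}. Put $F=\norm f$. If $F\le g$, then \eqref{eq:sobolev} gives $J(v)\ge\frac12\norm{\nabla v}^2$, so $u=u_h=0$. Assume from now on that $g<F$. Recall that $J(u_h)\le J(I_hw)$ for every $w\in H^2(\Omega)\cap H_0^1(\Omega)$.

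(a) Put $V=\TV(f)$, so that $g<F\le V/3$. Proposition~\ref{prop:tube} gives $\norm{\nabla^2u}\le V$ and
\[
N_u(\lambda)\le V\min\{\lambda,V\}.
\]
With $\delta=Vh^2$, \eqref{eq:layer} yields
\[
R_\delta(u)\le V\log(1+h^{-2})\le3V\log(1/h).
\]
Proposition~\ref{prop:compare} with $w=u$ now gives
\[
J(u_h)-J(u)\le Ch^2V^2+CgVh^2\log(1/h)\le CV^2h^2\log(1/h).
\]

(b) Take $w$ from Lemma~\ref{lem:resolvent} and $\delta=gh^2$. Proposition~\ref{prop:compare} and $g<F$ give
\[
J(u_h)-J(u)\le CF^2\Bigl(\rho^2+h^2\log(1/h)+\frac{h^2}\rho\Bigr).
\]
Choose $\rho=h^{2/3}$.
\end{proof}

\section{Extension to Start-Up Flow}\label{sec:time}

Let $u(t)$ be the gradient flow of $J$ in $L^2(\Omega)$ with $u(0)=0$. It describes a fluid at rest to which the load $f$ is applied. For a time step $\tau>0$, set $u_h^0=0$ and let $u_h^n$ minimize
\[
J(v)+\frac1{2\tau}\norm{v-u_h^{n-1}}^2
\]
over $V_h$. Define $u^n$ in the same way with $H_0^1(\Omega)$ in place of $V_h$.

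\begin{theorem}[Fully discrete error]\label{thm:time}
Let Assumptions~\ref{ass:data} and~\ref{ass:mesh} hold, and let $V=\TV(f)<\infty$. For every $\tau>0$ and every integer $K\ge1$,
\begin{equation}\label{eq:time}
\norm{u_h^K-u^K}^2+\tau\sum_{n=1}^K\norm{\nabla(u_h^n-u^n)}^2\le CK\tau\,V^2h^2\log(1/h).
\end{equation}
Consequently,
\[
\norm{u(K\tau)-u_h^K}\le\tau\norm f+CVh\sqrt{K\tau\log(1/h)}.
\]
\end{theorem}

\begin{proof}
As before, all solutions vanish unless $g<F=\norm f\le V/3$. Write $d_\tau z^n=(z^n-z^{n-1})/\tau$. Optimality gives
\begin{equation}\label{eq:VI}
J(u_h^n)\le J(v)+(d_\tau u_h^n,v-u_h^n),\qquad v\in V_h,
\end{equation}
and the same inequality holds for $u^n$ with $v\in H_0^1(\Omega)$. Taking $n=1$ and $v=0$ shows that $\norm{d_\tau u_h^1}\le F$. Proximal maps are nonexpansive, so $\norm{d_\tau u_h^n}\le F$ for all $n$. Likewise $\norm{d_\tau u^n}\le F$.

The function $u^n$ minimizes $J_n=J+(d_\tau u^n,\cdot)$, which is \eqref{eq:J} with load $f-d_\tau u^n$. Apply Proposition~\ref{prop:tube} with $f_0=f$ and $f_1=-d_\tau u^n$. It gives $\norm{\nabla^2u^n}\le2\sqrt2F\le V$ and, by convexity of $\psi_\lambda$,
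\[
N_{u^n}(\lambda)\le\lambda V-\frac\lambda\tau\int_\Omega\bigl(\psi_\lambda(\nabla u^n)-\psi_\lambda(\nabla u^{n-1})\bigr).
\]
The last term telescopes. Since $\psi_\lambda\ge0=\psi_\lambda(0)$,
\[
\frac1K\sum_{n=1}^KN_{u^n}(\lambda)\le V\min\{\lambda,V\}.
\]
By \eqref{eq:layer} and Proposition~\ref{prop:compare} for $J_n$, with $\delta=Vh^2$,
\begin{equation}\label{eq:average}
\frac1K\sum_{n=1}^K\bigl(J_n(I_hu^n)-J_n(u^n)\bigr)\le CV^2h^2\log(1/h).
\end{equation}

Let $e^n=u_h^n-u^n$. Use \eqref{eq:energy} for $J_n$, and then \eqref{eq:VI} with $v=I_hu^n$:
\begin{align*}
\tfrac12\norm{\nabla e^n}^2&\le J_n(u_h^n)-J_n(u^n)\\
&\le J_n(I_hu^n)-J_n(u^n)+(d_\tau e^n,I_hu^n-u^n)-(d_\tau e^n,e^n).
\end{align*}
By \eqref{eq:global}, the first inner product is at most $CV^2h^2$. Also $2\tau(d_\tau e^n,e^n)\ge\norm{e^n}^2-\norm{e^{n-1}}^2$. Summing over $n$ and using \eqref{eq:average} proves \eqref{eq:time}.

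For the last claim we use the following result \cite{NSV}. Let $\Phi$ be a proper, convex, lower semicontinuous functional on a Hilbert space, and let $\xi\in\partial\Phi(u_0)$. Then the implicit Euler scheme for the gradient flow from $u_0$ has error at most $\tau\norm\xi$ at all grid times. Here $-f\in\partial J(0)$.
\end{proof}

\section{Examples and Matching Lower Bounds}\label{sec:examples}

In this section $\Omega$ is the unit disc and $g=1$. In addition to Assumption~\ref{ass:mesh}, we suppose that the triangles meeting $\{|x|\le3/4\}$ belong to the standard three-direction mesh. That is, they arise from an axis-parallel square grid, with spacing between $\gamma h$ and $h$, by cutting each square along the direction $(1,1)$.

We use polar coordinates $(r,\theta)$ with unit vectors $e_r,e_\theta$, and put $\Theta=[\pi/6,\pi/3]$. In both examples $\sigma=-e_r$ on the region of interest, so that $D_\sigma(\nabla v)=|\nabla v|+\partial_rv$ there.

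\subsection{A locking inequality}

In the sector $\theta\in\Theta$, a discrete function cannot change its radial slope without creating an angular slope.

\begin{lemma}[Locking]\label{lem:lock}
Let $h\le1/12$, $1/3\le r_1<r_2\le2/3$, and $\mathcal A=\{r_1-h\le|x|\le r_2+h\}$. Let $\chi$ be Lipschitz on $[r_1,r_2]$, with $|\chi|\le1$ and $\chi(r_1)=\chi(r_2)=0$. Then every $v\in V_h$ satisfies
\[
\Bigl|\int_\Theta\int_{r_1}^{r_2}\partial_rv\,\chi'(r)\,dr\,d\theta\Bigr|
\le\frac Ch\Bigl(\int_{\mathcal A}|\nabla v|\Bigr)^{1/2}\Bigl(\int_{\mathcal A}\bigl(|\nabla v|+\partial_rv\bigr)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $b=\nabla v\cdot e_\theta$ and $b_T=\sup_T|b|$. For all but finitely many $\theta\in\Theta$, the segment $\{re_r:r_1\le r\le r_2\}$ avoids the vertices and crosses edges transversally. Along it, $\partial_rv$ is a step function.

Across an edge with unit direction $t$, the jump $[\nabla v]$ is orthogonal to $t$. Thus
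\[
[\partial_rv]\,(e_r\cdot t)+[b]\,(e_\theta\cdot t)=0.
\]
For $\theta\in\Theta$, all three edge directions satisfy $|e_r\cdot t|\ge1/2$. Hence $|[\partial_rv]|\le2|[b]|$. The segment enters and leaves each triangle at most once, so integration by parts gives
\[
\Bigl|\int_{r_1}^{r_2}\partial_rv\,\chi'\,dr\Bigr|\le4\sum_{T\text{ met by the segment}}b_T.
\]

Each triangle that occurs lies in $\mathcal A\subset\{1/4\le|x|\le3/4\}$, and it is met for a set of angles of measure at most $Ch$. The function $|x|\,b(x)$ is affine on $T$. Equivalence of norms for affine functions therefore gives $b_T\le Ch^{-2}\int_T|b|$. Integrating over $\Theta$, we bound the left side of the claim by $Ch^{-1}\int_{\mathcal A}|b|$. Finally,
\[
b^2=|\nabla v|^2-(\partial_rv)^2\le2|\nabla v|\bigl(|\nabla v|+\partial_rv\bigr),
\]
and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Constant load}

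\begin{proposition}[The logarithm is necessary for the energy]\label{prop:log}
For $f=4$ and all sufficiently small $h$,
\[
J(u_h)-J(u)\ge c\,h^2\log(1/h).
\]
\end{proposition}

\begin{proof}
The system \eqref{eq:EL} is solved by $\nabla u=-(2r-1)_+e_r$ and $\sigma=-\min\{2r,1\}e_r$. Let $s_0\le1/12$ be a small constant, fixed below. For $\sqrt h\le s\le s_0$, put
\[
\mathcal A_s=\Bigl\{\frac12+\frac s2<|x|<\frac12+3s\Bigr\},\qquad
\mathcal E_s=\int_{\mathcal A_s}\Bigl(\frac12|\nabla(u_h-u)|^2+D_\sigma(\nabla u_h)\Bigr).
\]
We claim that $\mathcal E_s\ge ch^2$. We may assume $\mathcal E_s\le h^2$. Since $|\mathcal A_s|\le Cs$ and $h\le s^2$, this implies
\[
\int_{\mathcal A_s}|\nabla(u_h-u)|\le Cs^{5/2},\qquad\int_{\mathcal A_s}|\nabla u_h|\le Cs^2.
\]

Let $\chi$ be the symmetric tent function of height one on $[\frac12+s,\frac12+2s]$. Then $|\chi'|=2/s$ and $\int\partial_ru\,\chi'\,dr=2\int\chi\,dr=s$. The annulus in Lemma~\ref{lem:lock} is contained in $\mathcal A_s$. Applying the lemma to $u_h$ gives
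\[
\frac\pi6s-Cs^{3/2}\le\frac Ch\,s\,\mathcal E_s^{1/2}.
\]
For $s_0$ small enough, the left side is at least $s/4$. This proves the claim.

The annuli with $s=6^{-j}s_0$ are disjoint, and for small $h$ at least $c\log(1/h)$ of them satisfy $s\ge\sqrt h$. Sum over them in \eqref{eq:energy}.
\end{proof}

\subsection{Bounded oscillating loads}

\begin{proposition}[The exponent $2/3$ is optimal]\label{prop:rough}
For every sufficiently small $h$ there is a load $f$ with $\norm f_{L^\infty}\le C$ such that
\[
\norm{\nabla(u-u_h)}\ge c\,h^{2/3}.
\]
Moreover, $\nabla u$ and a multiplier $\sigma$ are Lipschitz, with constants independent of $h$.
\end{proposition}

\begin{proof}
Fix a nonzero $\zeta\in C_c^\infty((1/3,2/3))$ with $0\le\zeta\le1$. For $0<\rho<1$, define
\[
m(r)=\rho\,\zeta(r)\bigl(1+\sin(r/\rho)\bigr),\qquad
u(x)=\int_{|x|}^1m(r)\,dr,\qquad
\sigma=-\min\{4r,1\}e_r.
\]
The fields $\nabla u=-me_r$ and $\sigma$ are Lipschitz uniformly in $\rho$. Hence $f=-\dv(\nabla u+\sigma)$ is uniformly bounded. Since $m\ge0$ and $\sigma=-e_r$ on the support of $m$, \eqref{eq:EL} holds and $u$ is the minimizer.

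Because $0\in V_h$, \eqref{eq:energy} gives
\[
J(u_h)-J(u)\le J(0)-J(u)=\tfrac12\norm{\nabla u}^2\le C\rho^2.
\]
Using \eqref{eq:energy} again, we get $\int_\Omega D_\sigma(\nabla u_h)\le C\rho^2$ and $\int_\Omega|\nabla u_h|\le C\rho$.

Take $\chi(r)=\zeta(r)\cos(r/\rho)$ on $[1/3,2/3]$. Then $|\chi'|\le C/\rho$. By the Riemann--Lebesgue lemma, as $\rho\downarrow0$,
\[
\int\partial_ru\,\chi'\,dr=\int\zeta^2\bigl(1+\sin(r/\rho)\bigr)\sin(r/\rho)\,dr+O(\rho)\longrightarrow\frac12\int\zeta^2\,dr>0.
\]
So there is a constant $c_0>0$ such that, for small $\rho$, Lemma~\ref{lem:lock} applied to $u_h$ gives
\[
c_0-\frac C\rho\norm{\nabla(u-u_h)}\le\frac Ch\,\rho^{3/2}.
\]
Choose $\rho=\eta h^{2/3}$, with the constant $\eta$ so small that $C\eta^{3/2}\le c_0/2$.
\end{proof}

\begin{remark}[Failure of quasi-optimality]
In this example, the best $H^1$ approximation of $u$ from $V_h$ has error $O(h)$. So does the best piecewise constant $L^2$ approximation of the stress $\nabla u+\sigma$. The error of the conforming method exceeds both by a factor of at least $ch^{-1/3}$. Thus the quasi-optimality proved in \cite{CRS} for the nonconforming method has no conforming analogue.
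\end{remark}

\section{Conclusion}

On every convex cross-section, conforming linear elements for Bingham pipe flow attain the rate that Glowinski found for the circular pipe, provided the load has bounded variation. The worst-case energy error in this class is of exact order $h^2\log(1/h)$. For square-integrable loads the worst-case $H^1$ error is of exact order $h^{2/3}$. Both upper bounds come from an active-trace inequality that holds at every Moreau scale and needs no description of the plug. Its proof uses that the unknown is scalar, so the Stokes--Bingham system would require a further argument.

\appendix

\section{Proof of the Tube Estimate}\label{app:limit}

\begin{proof}[Proof of Proposition~\ref{prop:tube}]
We may assume $0\in\Omega$. All functions are extended by zero. Choose smooth convex domains $O_k$ with
\[
\overline\Omega\subset O_k\subset(1+1/k)\,\Omega.
\]
Choose nonnegative mollifiers $\eta_k$, with radii tending to zero, such that $\varphi_k=\eta_k*f$, $\eta_k*f_0$ and $\eta_k*f_1$ have compact support in $O_k$. Then $\norm{\varphi_k}_{L^2}\le\norm f$, $\varphi_k\to f$ in $L^2(\R^2)$, and
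\begin{equation}\label{eq:moll}
\norm{\nabla(\eta_k*f_0)}_{L^1}\le\TV(f_0),\qquad\eta_k*f_1\to f_1\ \text{ in }H^1(\R^2).
\end{equation}

Let $v_k$ minimize
\[
J^{(k)}(v)=\int_{O_k}\Bigl(\tfrac12|\nabla v|^2+g\sqrt{|\nabla v|^2+k^{-2}}-\varphi_kv\Bigr)
\]
over $H_0^1(O_k)$. It solves $-\dv A_k(\nabla v_k)=\varphi_k$, where
\[
A_k(p)=p+\frac{gp}{\sqrt{|p|^2+k^{-2}}},\qquad I\preceq DA_k\preceq(1+gk)I.
\]
This is a uniformly elliptic equation with smooth coefficients and smooth data on a smooth domain. Its solution is $C^{1,\alpha}$ up to the boundary, and hence lies in $C^\infty(\overline{O_k})$ by Schauder theory \cite[Ch.~4]{LU}. So Lemma~\ref{lem:trace} applies to $v_k$.

We next show that $v_k\to u$ in $H^1(\R^2)$. We have $u\in H_0^1(O_k)$ and $J^{(k)}(v_k)\le J^{(k)}(u)\to J(u)$. Hence $(v_k)$ is bounded in $H_0^1(2\Omega)$. Every weak limit point vanishes a.e.\ outside the Lipschitz domain $\Omega$, so it belongs to $H_0^1(\Omega)$. Weak lower semicontinuity then gives $\liminf_kJ^{(k)}(v_k)\ge J(u)$. By strong convexity,
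\[
\tfrac12\norm{\nabla(v_k-u)}_{L^2(\R^2)}^2\le J^{(k)}(u)-J^{(k)}(v_k)\longrightarrow0.
\]

Lemma~\ref{lem:trace} gives $\norm{\nabla^2v_k}_{L^2(\Omega)}\le\sqrt2\norm f$. Thus $u\in H^2(\Omega)$, with the same bound.

It remains to prove \eqref{eq:tube} when $\TV(f_0)<\infty$. Fix $\lambda>0$, and put $X_k=\nabla\psi_\lambda(\nabla v_k)$ and $X=\nabla\psi_\lambda(\nabla u)$. Since $\nabla\psi_\lambda$ is Lipschitz, $X_k\to X$ in $L^2(\R^2)$ and $X\in H^1(\Omega)$. By \eqref{eq:trace}, \eqref{eq:moll} and $|X_k|\le1$,
\[
\lambda\int_\Omega|DX_k|^2\le\TV(f_0)+\int_{\R^2}\nabla(\eta_k*f_1)\cdot X_k.
\]
The right side converges, and the Dirichlet integral is lower semicontinuous under $L^2$ convergence. Therefore
\[
\lambda\int_\Omega|DX|^2\le\TV(f_0)+\int_\Omega\nabla f_1\cdot X.
\]
The $H^1$ fields $X$ and $\nabla u/\lambda$ agree on $\{|\nabla u|\le\lambda\}$, so their derivatives agree a.e.\ on that set. The left side is thus at least $N_u(\lambda)/\lambda$, which proves \eqref{eq:tube}.
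\end{proof}

\end{document}
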